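# Bayes Error Estimation for Logistic Models with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes error estimation asks how accurate the best classifier is, without asking for the classifier. For a $d$-dimensional logistic model, the usual solution fits the model and then tests it. This takes memory at least linear in $d$, although the answer is one number. In this paper, we determine what is lost when the memory is smaller and the feature distribution is unknown. With $m$ bits, the number of samples needed for error $\epsilon$ is
$$\big(1-2^{-4m/d}\big)^{-\Theta(1/\epsilon^2)}$$
up to a quasi-polynomial factor, provided that $\min\{m,d\}\gtrsim\epsilon^{-2}\log d$. The upper bound is attained by a new algorithm, **SBE**, and the lower bound holds for every one-pass algorithm. For polynomially small $\epsilon$ there is a sharp threshold at $\frac12 d\log_2(1/\epsilon)$ bits, where the sample complexity drops from exponential in a power of $d$ to quasi-polynomial. This is half of the memory needed to learn a classifier.

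## 1 Introduction

In classical binary classification, the learner receives labeled examples and returns a classifier whose error is close to the smallest possible one, the *Bayes error*. For a well-conditioned logistic model in $d$ dimensions, stochastic gradient descent does this in one pass, with polynomially many samples and $O(d\log(d/\epsilon))$ bits. This paper studies a smaller task, in which only the Bayes error is required. The task arises when one must decide whether a set of features is informative enough to justify training.

Kong and Valiant [2018] asked whether such an estimate is cheaper than learning. They showed that it is in terms of samples: for isotropic Gaussian features and constant accuracy, $O(\sqrt d)$ samples suffice. The same question can be asked about memory. The answer occupies only $O(\log(1/\epsilon))$ bits. Other scalars, such as entropy, can be estimated in logarithmic memory at a polynomial cost in samples [Acharya et al., 2019]. The same is true here for standard Gaussian features, since the Bayes error is then determined by $\sum_i(\mathbb E[YX_i])^2$. For an unknown feature distribution, we know of no earlier algorithm with $o(d)$ memory and no super-polynomial lower bound.

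In this paper, we answer the question. We show that $m$ bits of memory act as Gaussian measurement noise on the score of each example. The noise variance is of order $2^{-4m/d}$ when $m\ge d$, and polynomial in $d/m$ when $m<d$. Estimating the Bayes error then becomes a deconvolution problem. Our contributions are:

- We propose an algorithm, SBE (Streaming Bayes Error), and prove a lower bound with the same exponent up to a constant factor. For example, the sample complexity is $d^{\Theta(1/\epsilon^2)}$ when $\epsilon^{-2}\log d\lesssim m\le d^{0.99}$.
- We locate the memory threshold with its leading constant. It is $\frac12d\log_2(1/\epsilon)$ for estimation and $d\log_2(1/\epsilon)$ for learning.
- We bound the Hermite coefficients of any single memory update as a function of the score. The bound remains effective when the memory exceeds the dimension.

Section 2 reviews earlier work and Section 3 defines the problem. The algorithm is given in Section 4 and both bounds in Section 5. Section 6 closes with the remaining questions.

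## 2 Related Work

Without assumptions, estimators of the Bayes error can converge arbitrarily slowly [Antos et al., 1999]. Kong and Valiant [2018] estimate the best achievable error in linear and logistic models with sublinear samples. Lepski et al. [1999] and Cai and Low [2011] estimate nonsmooth functionals under Gaussian noise. They estimate a smooth approximation without bias and prove lower bounds by matching moments, and we use both ideas. These works do not limit memory.

A second line of work studies learning with bounded memory. Following Steinhardt et al. [2016], Raz [2016] and Garg et al. [2018] prove exponential lower bounds for problems such as parity. Those problems are hard for statistical queries, whereas ours is easy for them. Sharan et al. [2019], Dagan et al. [2019], Brown et al. [2022], OpenAI [2026] and Wu et al. [2026] give lower bounds for regression, prediction and mean estimation, where the goal is a high-dimensional object. A general framework for testing problems appears in [arXiv:2612.42591]. Among scalar targets, entropy is the best understood [Acharya et al., 2019; Aliakbarpour et al., 2022; arXiv:2612.32352], and its memory penalty is polynomial. Berg et al. [2023] survey the area and stress how few sample–memory curves are known.

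Our hard instances hide a moment-matched perturbation in a random direction, as in Diakonikolas et al. [2017]. Dagan and Feldman [2020] use moment matching against non-interactive learning of linear models. Counting nearly orthogonal directions, as is usual for statistical queries, cannot reach $m\gg d$. We instead study the inner product on a large product set, as in the gap-Hamming bound of Chakrabarti and Regev [2012]. Our tool is the sharp Hausdorff–Young inequality [Beckner, 1975], whose use for bounded densities follows Bobkov and Chistyakov [2014]. Removing a Gaussian correlation by conditioning on a common component also appears in Hadar et al. [2019].

## 3 Problem Formulation

An example is a pair $(X,Y)\in\mathbb R^d\times\{\pm1\}$. Let $\mathcal P$ be the class of distributions such that, for some unknown $u$ with $\|u\|\le1$,
$$\mathbb P(Y=y\mid X)=\frac1{1+e^{-y\langle u,X\rangle}},$$
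and, for every unit vector $w$,
$$\mathbb E\langle w,X\rangle^2\ge\tfrac12,\qquad \mathbb E\exp\big(\langle w,X\rangle^2/8\big)\le2.\tag{1}$$
Nothing else is known about the law of $X$. We write $c,C$ for positive universal constants that may change from line to line. By (1), $\mathbb E\langle w,X\rangle^2\le6$ and $\|\langle w,X\rangle\|_{L^p}\le C\sqrt p$.

We call $\langle u,X\rangle$ the *score*. The Bayes error of $P\in\mathcal P$ is
$$\mathcal B(P)=\mathbb E\,\phi(\langle u,X\rangle),\qquad \phi(t)=\frac1{1+e^{|t|}}.$$

An *$m$-bit algorithm* reads independent examples from $P$ and keeps a state
$$S_t=\Pi_t(S_{t-1},X_t,Y_t,\Xi)\in\{0,1\}^m.$$
Here $S_0$ is fixed, the maps $\Pi_t$ are arbitrary measurable functions, and $\Xi$ is a random string independent of the data. The output is a function of $(S_n,\Xi)$. This is the randomized branching program model. It charges neither for $\Xi$ nor for computation within one update. The lower bound holds despite both freedoms, and our algorithm uses both.

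Let $n^*(d,\epsilon,m)$ be the least $n$ for which some $m$-bit algorithm estimates $\mathcal B(P)$ within $\epsilon$, with probability at least $2/3$, for every $P\in\mathcal P$. Define
$$\Gamma(m)=\ln\frac1{1-2^{-4m/d}}.$$

Throughout, $N$ is a standard normal variable, $\gamma$ is its density, and $\gamma_d=\mathcal N(0,I_d)$. The orthonormal Hermite polynomials $H_k$ are defined by $e^{\zeta t-\zeta^2/2}=\sum_kH_k(t)\zeta^k/\sqrt{k!}$.

## 4 Algorithm

SBE works in epochs. Each epoch produces the score of one fresh example plus Gaussian noise of known variance. A fixed function removes the bias caused by this noise, and the results are averaged. The parameter is never held at full precision. Its coordinates are recomputed from new examples whenever they are needed.

We use one approximation twice. Let $e_D(x)=\sum_{j<D}x^j/j!$, and for $\omega\ge1$ let $D(\omega)=\lceil C\omega^2\rceil$ with $C$ large. For real $x$ we have $|e^{ix}-e_D(ix)|\le|x|^D/D!$. Hence, for $T=\langle w,X\rangle$ with $\|w\|\le2$, $|\xi|\le\omega$ and $D=D(\omega)$,
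$$\big\|e^{i\xi T}-e_D(i\xi T)\big\|_{L^2}\le\big(C|\xi|/\sqrt D\big)^D\le(|\xi|/\omega)\,e^{-\omega}.\tag{2}$$

### 4.1 Estimation of Model Parameter

We run gradient descent on the population loss, replacing $\tanh(t/2)$ by a polynomial $\sum_{j<D}p_jt^j$ with $D=O(\ln^2(1/\epsilon))$. The polynomial is specified in Appendix A.1. Starting from $v^0=0$, let
$$v^{k+1}_i=v^k_i+\frac13\mathbb E[YX_i]-\frac13\sum_{j<D}p_j\sum_{i_1,\dots,i_j}\mathbb E[X_iX_{i_1}\cdots X_{i_j}]\,v^k_{i_1}\cdots v^k_{i_j}.\tag{3}$$
Let $v=v^K$, where $K=O(\ln(1/\epsilon))$. The subroutine $\mathrm{Coord}(i)$ evaluates $v_i$ depth first, in the manner of Savitch [1970]. It estimates a moment afresh each time that moment occurs.

### 4.2 Construction of Noisy Score

Set
$$(\eta,a)=\begin{cases}\big(2,\ (2^{m/(2d)}-1)/2\big),&m<7d,\\[2pt] \big(\max\{2^{6-m/d},\epsilon\},\ 1/\eta\big),&m\ge7d,\end{cases}\qquad \Delta=\frac\eta{\sqrt d},\quad\tau=\frac{12}a,\quad\sigma=\tau\eta.$$

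To remember a vector $x$ with $\|x\|\le12\sqrt d$, we simulate a Gaussian channel by rejection sampling, as in Harsha et al. [2010]. For each epoch, $\Xi$ supplies independent proposals from $\mathcal N(0,\tau^2(1+a)^2I)$. The target law is $\mathcal N(x,\tau^2I)$. Each proposal is accepted with probability equal to the density ratio divided by $(1+2a)^d$. Only the index of the first accepted proposal is stored, and that proposal is the *noisy copy* $\tilde x$.

When $m\ge7d$, the same memory is used twice. It first holds a rounding $\Delta q$ of $v$, with $q\in\mathbb Z^d$. When $X$ arrives, we record $\Delta\langle q,X\rangle$ and overwrite $q$ by the noisy copy $\tilde X$. We retain only $q\bmod4$, from which $q_i$ can be recovered once a new estimate $v'_i$ of $v_i$ is available. This is coding with side information [Wyner and Ziv, 1976]. With $r=v'-\Delta q$,
$$\Delta\langle q,X\rangle+\langle r,\tilde X\rangle=\langle v',X\rangle+\langle r,\tilde X-X\rangle.\tag{4}$$
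The error is a product of two compression errors, each of order $2^{-m/d}$.

### 4.3 Estimation of Bayes Error

Write $\phi(t)=\int\hat\phi(\xi)e^{i\xi t}d\xi$ and let $\omega=2/\epsilon$. Define the real function
$$F(t)=\begin{cases}\displaystyle\int_{-\omega}^{\omega}\hat\phi(\xi)\,e^{\sigma^2\xi^2/2+i\xi t}\,d\xi,&\sigma\le1,\\[8pt] \displaystyle\int_{-\omega}^{\omega}\hat\phi(\xi)\,\mathbb E\,e_{D(\omega)}\big(i\xi(t+i\sigma N)\big)\,d\xi,&\sigma>1.\end{cases}$$

**Algorithm 1: Streaming Bayes Error**

**Inputs:** $d,\epsilon,m$.

**Initialize:** $\Sigma\gets0$ and $L\gets\lceil C\epsilon^{-2}(1+\sigma^2)^{C/\epsilon^2}\rceil$.

**Repeat** $L$ times:

1. If $m\ge7d$, let $q_i$ be the integer nearest to $\mathrm{Coord}(i)/\Delta$, for $i=1,\dots,d$. Otherwise $q=0$ throughout.
2. Read a new $X$. In this one update, set $A\gets\Delta\langle q,X\rangle$ and $R\gets0$, replace $q$ by $q\bmod4$, and store the index of $\tilde X$.
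3. For $i=1,\dots,d$:
   - Set $v_i'\gets\mathrm{Coord}(i)$.
   - If $m\ge7d$, recover $q_i$ as the integer nearest to $v_i'/\Delta$ with the stored residue.
   - Set $r_i\gets v_i'-\Delta q_i$, $A\gets A+r_i\tilde X_i$ and $R\gets R+r_i^2$.
4. Draw a new $N$. Set $\tilde T\gets A+\tau\sqrt{(\eta^2-R)_+}\,N$ and $\Sigma\gets\Sigma+F(\tilde T)$.

**Output** $\Sigma/L$. If $\|X\|>12\sqrt d$ in step 2, or if the memory overflows, output $0$.

## 5 Sample Complexity Analysis

This section bounds $n^*$ from both sides. We work in the following range, where $\epsilon_0$ is a small universal constant and $C_0$ is a large one, chosen after all the others.

**Assumption 1.** $0<\epsilon\le\epsilon_0$, $d\ge3$ and $\min\{m,d\}\ge C_0\,\epsilon^{-2}\ln d$.

**Theorem 1.** *Under Assumption 1,*
$$\frac{c\,\Gamma(m)}{\epsilon^2}-C\ln\frac1\epsilon\ \le\ \ln n^*(d,\epsilon,m)\ \le\ \frac{C\,\Gamma(m)}{\epsilon^2}+C\ln^3\!\Big(\frac1\epsilon\Big)\ln d.$$

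If $m\le d^{0.99}$, then $\Gamma(m)=\Theta(\ln d)$, so $n^*=d^{\Theta(1/\epsilon^2)}$. To see the threshold, fix $\beta\in(0,\frac12)$ and $\theta>0$, and let $\epsilon=d^{-\beta}$ and $m=\lceil\theta d\log_2(1/\epsilon)\rceil$. As $d\to\infty$,
$$\ln n^*=\Theta\big(\epsilon^{4\theta-2}\big)\ \text{ if }\theta<\tfrac12,\qquad\ln n^*=O(\ln^4d)\ \text{ if }\theta\ge\tfrac12.$$

For comparison, say that an algorithm *learns* $\mathcal P$ if, for every $P\in\mathcal P$, it outputs a classifier with error at most $\mathcal B(P)+\epsilon$ with probability at least $2/3$. The classifier need not be linear.

**Theorem 2.** *Let $\epsilon\le\epsilon_0$, $d\ge3$ and $d\ge C_0\epsilon^{-2}\ln d$. Learning $\mathcal P$ requires $d\log_2(1/\epsilon)-Cd\ln\ln(1/\epsilon)$ bits, whatever the number of samples. It is possible with $d\log_2(1/\epsilon)+Cd$ bits and $d^{O(\ln^3(1/\epsilon))}$ samples.*

Section 5.1 proves the upper bounds. The lower bounds take three steps. We show that one update barely responds to high-degree functions of the score. We then build two logistic models that differ only in such functions. Finally, we add up the effects of the updates.

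### 5.1 Upper Bound of Sample Complexity

The next three lemmas cover the three parts of the algorithm. Their proofs are in Appendix A.

**Lemma 1.** *The vector $v$ satisfies $\|v-u\|\le\epsilon/10$. With probability at least $1-e^{-d}$, $\mathrm{Coord}(i)$ returns $v_i$ within $d^{-2}$. It uses $d^{O(\ln^3(1/\epsilon))}$ samples and $O(\ln^4(1/\epsilon)\ln d)$ bits.*

**Lemma 2.** *We have $\mathbb P(\|X\|>12\sqrt d)\le e^{-d}$. If $\|x\|\le12\sqrt d$, the noisy copy has law $\mathcal N(x,\tau^2I)$, and its index exceeds $\lceil d(1+2a)^d\rceil$ with probability at most $e^{-d}$.*

**Lemma 3.** *Let $T=\langle w,X\rangle$ with $\|w\|\le2$, and let $N$ be independent of $T$. Then*
$$|\mathbb EF(T+\sigma N)-\mathbb E\phi(T)|\le\epsilon/4,\qquad\mathbb EF(T+\sigma N)^2\le(1+\sigma^2)^{C/\epsilon^2}.$$
*If $\sigma\le d$, then $|F|$ and $|F'|$ are at most $d^{C/\epsilon^2}$ on $[-d^3,d^3]$.*

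*Proof of the upper bound in Theorem 1.*

**Samples.** If $m<7d$, then $\sigma\le Cd/m$ and $\Gamma(m)\ge\max\{2^{-28},\ln(d/3m)\}$. If $m\ge7d$, then $\sigma^2=144\eta^4\le C(\Gamma(m)+\epsilon^4)$. In both cases
$$\epsilon^{-2}\ln(1+\sigma^2)\le C\epsilon^{-2}\Gamma(m)+C.$$
An epoch makes at most $2d$ calls to Coord, so the sample bound follows from Lemma 1. Assumption 1 also gives $\sigma\le d$ and $L\le e^{d/2}$.

**Accuracy.** Consider an ideal epoch with exact arithmetic and no limit on the index. Each output of Coord is clipped to $[v_i-d^{-2},v_i+d^{-2}]$. If $\|X\|$ is too large, $\tilde X$ is drawn directly from $\mathcal N(X,\tau^2I)$. By Lemmas 1 and 2, the real and ideal epochs agree up to rounding, except with probability $(2d+2)e^{-d}$.

Suppose $m\ge7d$. Since $d^{-2}\le\Delta/4$, we have $|\Delta q_i-v_i|\le3\Delta/4$ and $|v_i'/\Delta-q_i|\le1$. Hence $q_i$ is recovered correctly and $\|r\|\le\eta$. If $m<7d$, then $\|r\|=\|v'\|\le2=\eta$ as well.

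The vector $\tilde X-X$ is $\mathcal N(0,\tau^2I)$ and is independent of $(q,v',X)$. By (4) and step 4, the law of $\tilde T$ given $(q,v',X)$ is therefore $\mathcal N(\langle v',X\rangle,\sigma^2)$. Moreover, $v'$ is independent of $X$, and $\|v'-u\|\le\epsilon/5$. The function $\phi$ is $\frac14$-Lipschitz, so Lemma 3 gives
$$|\mathbb EF(\tilde T)-\mathcal B(P)|\le\frac\epsilon4+\frac{\sqrt6}4\cdot\frac\epsilon5\le\frac\epsilon2.$$
Ideal epochs are independent. By Lemma 3 and Chebyshev's inequality, their average is within $\epsilon/4$ of its mean with probability at least $0.9$.

**Rounding.** Except with probability $2e^{-d}$ per epoch, $\|\tilde X-X\|\le3\tau\sqrt d$ and $|N|\le2\sqrt d$. Then $|A|,R\le d^C$ and $|\tilde T|\le d^2$. Rounding $A$ and $R$ to multiples of $\delta$ changes $\tilde T$ by at most $d^C\sqrt\delta$. By Lemma 3, registers of $O(\epsilon^{-2}\ln d)$ bits for $A,R,\Sigma$ keep the rounding error of the output below $\epsilon/4$. The total failure probability is at most $0.1+L(2d+4)e^{-d}<1/3$.

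**Memory.** By Assumption 1, the registers, the counters, Coord and $\log_2d+2$ spare bits together fit in $\min\{m,d\}/2$ bits. If $m<7d$, the rest of the index takes $d\log_2(1+2a)=m/2$ bits.

If $m\ge7d$, then $\|q\|_1\le3d/\eta$. The number of such integer vectors is at most
$$2^d\binom{\lfloor3d/\eta\rfloor+d}{d}\le(22/\eta)^d\le2^{m-d}.$$
After step 2, the residues and the rest of the index take $2d+d\log_2(1+2/\eta)\le m-d$ bits. ∎

For the upper bound in Theorem 2, round the outputs of Coord as in step 1, with $\eta=\epsilon/2$, and return $x\mapsto\operatorname{sign}\langle q,x\rangle$. The count above gives the memory bound. With probability at least $1-de^{-d}$ we have $\|\Delta q-u\|\le\epsilon/2$. The excess error is then at most $\frac12\mathbb E|\langle\Delta q-u,X\rangle|\le\epsilon$.

### 5.2 Analysis of a Single Update

Let $\mathcal F\mu(\xi)=\int\mu(z)e^{2\pi i\langle\xi,z\rangle}dz$. For $p\ge2$ and $p'=p/(p-1)$, the theorem of Beckner [1975] states that
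$$\|\mathcal F\mu\|_p\le\big(p'^{1/p'}/p^{1/p}\big)^{d/2}\|\mu\|_{p'}.\tag{5}$$

**Lemma 4.** *Let $V,Z\in\mathbb R^d$ be independent, with densities satisfying $\|\mu_1\|_\infty\|\mu_2\|_\infty\le(2\pi e\lambda)^{-d}$ for some $\lambda>0$. If $\theta^2\lambda^2\le1/2$, then*
$$\mathbb E_V\big|\mathbb E_Ze^{i\theta\langle V,Z\rangle}\big|\le e^{-d\theta^2\lambda^2/2}.$$

*Proof.* Assume $\theta\ne0$ and take $p=(\theta\lambda)^{-2}\ge2$. We have $p'^{p/p'}\le e$ and $\|\mu_2\|_{p'}^p\le\|\mu_2\|_\infty$. By (5) and a change of variables,
$$\mathbb E_V\Big|\mathcal F\mu_2\Big(\frac{\theta V}{2\pi}\Big)\Big|^p\le\|\mu_1\|_\infty\Big(\frac{2\pi}{|\theta|}\Big)^d\Big(\frac ep\Big)^{d/2}\|\mu_2\|_\infty\le(ep\theta^2\lambda^2)^{-d/2}=e^{-d/2}.$$
Take $p$-th roots and apply Jensen's inequality. ∎

From now on, $U\sim\mathcal N(0,I/d)$ and $Z\sim\gamma_d$ are independent, and $T=\langle U,Z\rangle$. Call a measurable $h:\mathbb R^d\times\mathbb R^d\to[-1,1]$ *$b$-simple* if its domain can be partitioned into at most $4^b$ product sets, on each of which $h$ depends only on its first argument.

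**Lemma 5.** *Let $h$ be $b$-simple, $0<\delta\le\frac14$ and $\kappa=1-e^{-8\delta}2^{-4b/d}$. For $1\le k\le\delta^3d$,*
$$|\mathbb E[h(U,Z)H_k(T)]|\le7k^{1/4}\kappa^{k/2}.$$

*Proof.* Note that $\kappa\ge1-e^{-8\delta}\ge\delta$. The function $\Phi(\zeta)=\mathbb E[h\,e^{\zeta T-\zeta^2/2}]$ is analytic for $|\zeta|<\sqrt d$, with Taylor coefficients $\mathbb E[hH_k(T)]/\sqrt{k!}$. We bound it at $\zeta=\alpha+i\omega$ with $|\zeta|\le\delta\sqrt d$.

**The real part.** Put $V=\sqrt d\,U$. Then
$$\mathbb Ee^{\alpha T}=(1-\alpha^2/d)^{-d/2}\le e^{(1+\delta^2)\alpha^2/2}.$$
Tilting the law of $(V,Z)$ by $e^{\alpha T}$ gives a centered Gaussian law with covariance eigenvalues $1/(1\pm\alpha/\sqrt d)\ge e^{-\delta}$. The tilted law is thus a mixture of product laws
$$\mathcal N(v_0,e^{-\delta}I)\otimes\mathcal N(z_0,e^{-\delta}I).$$
Fix one of them and write $\mathbb E'$ for its expectation.

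**The imaginary part.** Discard the points where $\|V-v_0\|^2$ or $\|Z-z_0\|^2$ is below $(1-2\delta)e^{-\delta}d$. By the chi-square lower tail bound, they have probability at most $2e^{-\delta^2d}$. What remains is a product set on which the joint density is at most $(2\pi e)^{-d}e^{3\delta d}$.

Intersect this set with the product sets of $h$. Discard the intersections of probability less than $4^{-b}e^{-\delta d}$, whose total probability is at most $e^{-\delta d}$. Conditionally on any remaining intersection, $V$ and $Z$ are independent. Their densities satisfy Lemma 4 with $\lambda=e^{-4\delta}4^{-b/d}$, so that $\lambda^2=1-\kappa$. There $h$ depends only on $V$. Taking $\theta=\omega/\sqrt d$ and using $\omega^2\le\delta^2d$, we get
$$|\mathbb E'[h\,e^{i\omega T}]|\le e^{-(1-\kappa)\omega^2/2}+3e^{-\delta^2d}\le4e^{-(1-\kappa)\omega^2/2}.$$

**The coefficients.** Average over the mixture. Since $|e^{-\zeta^2/2}|=e^{(\omega^2-\alpha^2)/2}$,
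$$|\Phi(\zeta)|\le4e^{(\delta^2\alpha^2+\kappa\omega^2)/2}\le4e^{\kappa|\zeta|^2/2}.$$
Apply Cauchy's estimate on the circle $|\zeta|^2=k/\kappa\le\delta^2d$. It gives
$$|\mathbb E[hH_k(T)]|\le4\sqrt{k!}\,(e\kappa/k)^{k/2}.$$
The inequality $k!\le e\,k^{k+1/2}e^{-k}$ completes the proof. ∎

### 5.3 Analysis of Hard Instances

The algorithm sees the labels, so the perturbation must have vanishing moments for each label separately. It must also detect the kink of $\phi$ at zero. Appendix A.4 constructs such a function.

**Lemma 6.** *For every integer $J\ge36$ there is a function $f:\mathbb R\to\mathbb R$ with the following properties, where $f_y(t)=f(t)/(1+e^{-yt})$ for $y=\pm1$.*

*(a) $\int|f(t)|\,e^{t^2/4}\gamma(t)\,dt\le C$.*

*(b) $\int f\phi\gamma\ge c/\sqrt J$.*

*(c) $\int f_y^2\gamma\le C\sqrt J$.*

*(d) The coefficients $f_{y,k}=\int f_yH_k\gamma$ vanish for $k<J$ and satisfy $|f_{y,k}|\le C\,64^Je^{-k/10}$.*

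Let $\mathcal U=\{u:1-4/\sqrt d\le\|u\|^2\le1\}$. The median of a chi-square variable is below its mean, so Chebyshev's inequality gives $\mathbb P(U\in\mathcal U)\ge\frac12-\frac18=\frac38$.

Fix a small universal constant $a_0\in(0,1)$. For $u\in\mathcal U$, let $Q_u^\pm$ be the finite measure with feature marginal
$$\big(1+a_0\max\{\pm f(\langle u,x\rangle),0\}\big)\gamma_d(dx)$$
and logistic labels with parameter $u$. Let $M^\pm\ge1$ be its mass, and put $P_u^\pm=Q_u^\pm/M^\pm$. Then
$$(Q_u^+-Q_u^-)(dx,y)=a_0f_y(\langle u,x\rangle)\gamma_d(dx),\qquad P_u^+-P_u^-=\frac{Q_u^+-Q_u^--(M^+-M^-)P_u^-}{M^+}.\tag{6}$$

**Lemma 7.** *One can choose $J=\Theta(\epsilon^{-2})$ so that, for all $u\in\mathcal U$, we have $P_u^\pm\in\mathcal P$ and $\mathcal B(P_u^+)-\mathcal B(P_u^-)\ge5\epsilon$.*

*Proof.* Assumption 1 gives $\|u\|^2\ge\frac12$. The density of $\langle u,Z\rangle$ is $\ell\gamma$, where
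$$\ell(t)=\|u\|^{-1}e^{-(\|u\|^{-2}-1)t^2/2},\qquad\ell\le2,\qquad|\ell(t)-1|\le C(1+t^2)/\sqrt d.\tag{7}$$

By (a), $M^\pm\le1+Ca_0\le2$, which gives the first condition of (1). For a unit vector $w$, we have $\langle w,Z\rangle^2\le2\langle u,Z\rangle^2+N^2$ for a standard normal $N$ independent of $\langle u,Z\rangle$. By (a) again, the exponential moment in (1) is at most $\sqrt{4/3}+Ca_0\le2$. So $P_u^\pm\in\mathcal P$.

By (d), $\int f\gamma=0$. Hence (a) and (7) give $|M^+-M^-|\le Ca_0/\sqrt d$. Likewise, (b) gives $\int f\phi\ell\gamma\ge c/\sqrt J-C/\sqrt d$. By (6), the difference of the Bayes errors is at least $c_1/\sqrt J$ whenever $d\ge CJ$, for a universal $c_1>0$. Take $J=\lfloor(c_1/5\epsilon)^2\rfloor$. Assumption 1 ensures that $J\ge36$ and $d\ge CJ$. ∎

### 5.4 Lower Bound of Sample Complexity

Both lower bounds follow from one statement. It allows the current state to be chosen with full knowledge of $u$.

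**Lemma 8.** *Let $b\ge C_0\epsilon^{-2}$. Let $\Pi^1,\dots,\Pi^{N_1}$ be maps from examples to a set of size $N_2$, with $N_1N_2\le4^b$. Let $\mathcal D(u)$ be the maximum over $s$ of the total variation distance between the laws of $\Pi^s(X,Y)$ under $P_u^+$ and $P_u^-$. Then*
$$\mathbb E[\mathbb I(U\in\mathcal U)\,\mathcal D(U)]\le C\epsilon^{-2}\exp\big(-c\,\Gamma(b)/\epsilon^2\big).$$

*Proof.* Define
$$I_{s,j,y}(u)=\mathbb E_Z\big[\mathbb I(\Pi^s(Z,y)=j)\,f_y(\langle u,Z\rangle)\big].$$
For every $s$ we have $M^+-M^-=a_0\sum_{j,y}I_{s,j,y}(u)$. Therefore (6) gives
$$\mathcal D(u)\le\sum_y\max_s\sum_j|I_{s,j,y}(u)|.$$

Fix $y$, and let $s(u)$ be the first maximizer. Put
$$h(u,z)=\mathbb I(u\in\mathcal U)\operatorname{sign}I_{s(u),\,\Pi^{s(u)}(z,y),\,y}(u).$$
This function is $b$-simple, with product sets $\{u:s(u)=s\}\times\{z:\Pi^s(z,y)=j\}$. The contribution of $y$ to our bound is exactly $\mathbb E[hf_y(T)]$.

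By (7), there is a function $g$ with $|g|\le2$ such that $\mathbb E[h\,\varphi(T)]=\int g\varphi\gamma$ for all $\varphi\in L^2(\gamma)$. Let $g_k=\mathbb E[hH_k(T)]$, so that $|g_k|\le2$. By Parseval's identity and Lemma 6(d),
$$\mathbb E[hf_y(T)]=\sum_{k\ge J}g_kf_{y,k}.$$

Choose $\delta=\frac14\min\{1,b/d\}^{1/4}$, let $\kappa$ be as in Lemma 5, and set $J_1=\lceil50J+5J\ln(1/\kappa)\rceil$. For large $C_0$,
$$J_1\le\frac{51J}\kappa\le\frac{51J}\delta\le\frac{\min\{b,d\}}{256\,\delta}=\delta^3d.$$
By Lemma 5, Lemma 6(c) and Cauchy–Schwarz, the terms with $k\le J_1$ contribute at most $CJ_1\kappa^{J/2}$. By Lemma 6(d), the others contribute at most $C64^Je^{-J_1/10}\le C\kappa^{J/2}$. Hence
$$\mathbb E[hf_y(T)]\le CJ\kappa^{J/4}.$$

It remains to check that $\ln(1/\kappa)\ge c\,\Gamma(b)$. Write $\rho=2^{-4b/d}$.

- If $b/d\le5^{-8}$, then $\kappa\le8\delta+3b/d\le5(b/d)^{1/4}\le(b/d)^{1/8}\le(1-\rho)^{1/8}$.
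- Otherwise $1-\rho\ge c$. Then $\Gamma(b)\le\rho/(1-\rho)\le C\rho$, while $\ln(1/\kappa)\ge e^{-2}\rho$. ∎

*Proof of the lower bound in Theorem 1.* Fix $\Xi$. At time $t$, the $2^m$ possible states define $2^m$ maps from an example to the next state. Let $\mathcal D_t(u)$ be the quantity of Lemma 8 for these maps, with $b=m$.

Couple the runs under $P_u^+$ and $P_u^-$ one step at a time. If they agree before time $t$, they separate at time $t$ with probability at most $\mathcal D_t(u)$. So the laws of the final states are within total variation distance $\sum_{t\le n}\mathcal D_t(u)$.

By Lemma 7, a successful estimator tells $P_u^+$ from $P_u^-$ with probability at least $2/3$ under each. Hence $\mathbb E_\Xi\sum_t\mathcal D_t(u)\ge\frac13$ for every $u\in\mathcal U$. Averaging over $U$ and applying Lemma 8,
$$\frac38\cdot\frac13\le n\,C\epsilon^{-2}\exp\big(-c\,\Gamma(m)/\epsilon^2\big).$$
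Taking logarithms proves the bound. ∎

*Proof of the lower bound in Theorem 2.* Run an $m$-bit learner on $(P_u^++P_u^-)/2$, which lies in $\mathcal P$. All three distributions have the same Bayes classifier. A successful output thus has excess error at most $2\epsilon$ under each of $P_u^\pm$. By Lemma 7, its two error rates differ by at least $3\epsilon$.

For fixed $\Xi$ there are at most $2^m$ possible outputs. Each defines a two-valued map that records whether it errs on an example. For these maps, $\mathbb E_\Xi\mathcal D(u)\ge2\epsilon$ on $\mathcal U$. Apply Lemma 8 with $b=m/2+d$. Since $\Gamma(b)\ge2^{-4b/d}$, we obtain $\epsilon^{-2}2^{-2m/d}\le C\ln(1/\epsilon)$, which rearranges to the claim. ∎

## 6 Conclusion

We have determined the exponent of the sample–memory trade-off for estimating the Bayes error of a logistic model. Estimation can halve the memory used by learning. For polynomially small error, any further constant-factor saving makes the sample complexity exponential in a power of $d$.

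Our bounds leave a constant factor in the exponent and a factor $d^{O(\ln^3(1/\epsilon))}$ from recomputing the parameter. It would be interesting to remove the latter, to make the updates computationally efficient, and to extend the lower bound to several passes.

## A Proof of Lemmas

### A.1 Proof of Lemma 1

**Contraction.** Let $G(w)=\mathbb E[X(\tanh(\langle w,X\rangle/2)-Y)]$. Then $G(u)=0$, and the Jacobian of $G$ is
$$\tfrac12\mathbb E\big[\operatorname{sech}^2(\langle w,X\rangle/2)XX^\top\big]\preceq3I.$$
By (1) and Cauchy–Schwarz, there is a constant $t_0$ such that
$$\mathbb E\big[\langle z,X\rangle^2\,\mathbb I(|\langle w,X\rangle|>t_0)\big]\le\tfrac14\qquad(\|z\|=1,\ \|w\|\le2).$$
For such $w$ the Jacobian is at least $\frac18\operatorname{sech}^2(t_0/2)I$. On the ball $\|w-u\|\le1$, the map $w\mapsto w-G(w)/3$ therefore shrinks the distance to $u$ by a constant factor $1-c_2$.

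**The polynomial.** We use the identity $\tanh(t/2)=\int_0^\infty2\sin(\xi t)/\sinh(\pi\xi)\,d\xi$. Take $\omega=C\ln(1/\epsilon)$ and $D=D(\omega)$, and define
$$\sum_{j<D}p_jt^j=\int_0^\omega\frac{2\operatorname{Im}e_D(i\xi t)}{\sinh(\pi\xi)}\,d\xi.$$
Then $\sum_j|p_j|\le\int_0^\infty2\sinh\xi/\sinh(\pi\xi)\,d\xi\le C$.

By (2), at $t=\langle w,X\rangle$ with $\|w\|\le2$, this polynomial is within $Ce^{-\omega}$ of $\tanh(t/2)$ in $L^2$. By Cauchy–Schwarz, each step of (3) is then within $c_2\epsilon/20$ of the exact gradient step in Euclidean norm. Thus
$$\|v^{k+1}-u\|\le(1-c_2)\|v^k-u\|+c_2\epsilon/20.$$
The iterates stay in the ball, and $K=O(\ln(1/\epsilon))$ steps give $\|v-u\|\le\epsilon/10$.

**Evaluation.** The right side of (3) is a sum of at most $3d^D$ products, each with at most $D+1$ factors. The coordinates are bounded by $2$. By Hölder's inequality, each random variable whose mean appears has second moment at most $(CD)^D$. Since $D\le d$, there is $B=d^{O(D)}$ with three properties:

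- The formula has at most $B$ operands.
- These second moments are at most $B$.
- Errors of at most $\delta\le1$ in each operand and each rounding change the result by at most $B\delta$.

It suffices to estimate each moment within $\delta_0=d^{-2}B^{-K}$ and to round to that precision.

To estimate a moment, clip the observations at $\pm3B/\delta_0$, round them to multiples of $\delta_0/3$, and average $CdB^2\delta_0^{-4}$ of them. Clipping and rounding each cause bias at most $\delta_0/3$. By Hoeffding's inequality, the error exceeds $\delta_0$ with probability at most $e^{-2d}$.

The recursion estimates at most $B^K$ moments, and $B^K\le e^d$ by Assumption 1. This gives the failure probability and the sample count $B^{O(K)}=d^{O(\ln^3(1/\epsilon))}$. Each of the $K$ levels keeps its position in the formula, a partial sum and a partial product, in $O(K\ln B)$ bits. The total is $O(K^2D\ln d)$ bits. ∎

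### A.2 Proof of Lemma 2

Take a $\frac12$-net of the unit sphere with at most $5^d$ points. By (1),
$$\mathbb P(\|X\|>12\sqrt d)\le5^d\cdot2e^{-36d/8}\le e^{-d}.$$

If $\|x\|^2\le144d=\tau^2a^2d$, the maximum of the density ratio is
$$(1+a)^d\exp\Big(\frac{\|x\|^2}{2\tau^2(a^2+2a)}\Big)\le(1+a)^d\exp\Big(\frac{ad}{2a+4}\Big)\le(1+2a)^d.$$
The last step uses $\ln\frac{1+2a}{1+a}\ge\frac a{1+2a}$. The acceptance probabilities are therefore at most one, and the accepted proposal has the target law. Its index is geometric with success probability $(1+2a)^{-d}$, which gives the tail bound. ∎

### A.3 Proof of Lemma 3

We have $\int\phi=2\ln2$, and $\phi'$ has total variation $1$. Hence $|\hat\phi(\xi)|\le\min\{2,\xi^{-2}\}/(2\pi)$ and $\int|\hat\phi|\le1$. The function $\phi_\omega(t)=\int_{-\omega}^\omega\hat\phi(\xi)e^{i\xi t}d\xi$ is uniformly within $1/(\pi\omega)\le\epsilon/6$ of $\phi$.

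If $\sigma\le1$, then $\mathbb EF(t+\sigma N)=\phi_\omega(t)$. Also $|F|\le e^{\sigma^2\omega^2/2}\le(1+\sigma^2)^{\omega^2}$, and $|F'|$ is at most $\omega$ times this bound.

If $\sigma>1$, let $D=D(\omega)$ and $Q(t)=\int_{-\omega}^\omega\hat\phi(\xi)e_D(i\xi t)d\xi$. Then $F(t)=\mathbb EQ(t+i\sigma N')$ for an independent standard normal $N'$. All positive integer powers of $N+iN'$ have mean zero, so $\mathbb EF(t+\sigma N)=Q(t)$. By (2), the bias is at most $\epsilon/6+e^{-\omega}\le\epsilon/4$.

The $j$-th coefficient of $Q$ is at most $\omega^j/j!$ in absolute value. Therefore
$$\|F(T+\sigma N)\|_{L^2}\le\sum_{j<D}\frac{\omega^j}{j!}\big(C\sigma\sqrt D\big)^j\le(C\sigma)^De^{\omega\sqrt D}\le(1+\sigma^2)^{C/\epsilon^2}.$$
The same coefficient bound gives $|F|,|F'|\le De^\omega(d^3+C\sigma\sqrt D)^D\le d^{C/\epsilon^2}$ on $[-d^3,d^3]$. ∎

### A.4 Proof of Lemma 6

**Construction.** Let $w_j=\max\{0,1-|j-2J|/J\}$, which vanishes unless $J<j<3J$. Define
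$$W(x)=e^{-x}\sum_jw_j\frac{x^j}{j!},\qquad\psi(\xi)=W\Big(\frac{\xi^2+1/4}4\Big),\qquad\nu(t)=\frac1{2\pi}\int\psi(\xi)e^{-i\xi t}d\xi.$$
The function $\nu$ is a real even polynomial times $e^{-t^2}$, and $\int\nu(t)e^{i\xi t}dt=\psi(\xi)$ for all complex $\xi$. Put
$$f(t)=2\cosh(t/2)\,\nu(t)/\gamma(t).$$
Then $f_y\gamma=e^{yt/2}\nu$ and $f\phi\gamma=e^{-|t|/2}\nu$.

**Parts (a) and (c).** For real $\xi,\lambda$, let $x=((\xi+i\lambda)^2+1/4)/4$ and $x_0=(\xi^2+\lambda^2+1/4)/4$. Then $|x|\le x_0$ and $\operatorname{Re}x=x_0-\lambda^2/2$. A Chernoff bound gives
$$\mathbb P(\mathrm{Poisson}(x_0)\le3J)\le\chi(\xi):=\min\{1,8^Je^{-\xi^2/8}\}.$$
Also $W'(x)=e^{-x}\sum_{j\le3J}(w_{j+1}-w_j)x^j/j!$, with $|w_{j+1}-w_j|\le1/J$. Consequently,
$$|\psi(\xi+i\lambda)|\le e^{\lambda^2/2}\chi(\xi),\qquad|\psi'(\xi+i\lambda)|\le\frac{|\xi|+|\lambda|}{2J}e^{\lambda^2/2}\chi(\xi).$$

We have $\int\chi^2\le C\sqrt J$ and $\int\xi^2\chi^2\le CJ^{3/2}$. Plancherel's theorem yields
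$$\int(1+Jt^2)\,\nu(t)^2e^{2\lambda t}dt\le C\sqrt J\,(1+\lambda^2)e^{\lambda^2}.\tag{8}$$
Since $\int(1+Jt^2)^{-1}dt=\pi/\sqrt J$, Cauchy–Schwarz gives
$$\int|\nu(t)|e^{\lambda t}dt\le C(1+|\lambda|)e^{\lambda^2/2}.\tag{9}$$

For (a), write $e^{t^2/4}=\mathbb Ee^{tN/\sqrt2}$ and average (9) over $\lambda=N/\sqrt2\pm\frac12$. For (c), note that
$$\int f_y^2\gamma=\sqrt{2\pi}\,\mathbb E\int\nu(t)^2e^{(N+y)t}dt,$$
and average (8) over $\lambda=(N+y)/2$. Both averages are finite, because their integrands grow like $e^{N^2/4+O(|N|)}$.

**Part (b).** The Fourier transform of $e^{-|t|/2}$ is $1/(\xi^2+1/4)$, so
$$\int f\phi\gamma=\frac1{2\pi}\int\frac{\psi(\xi)}{\xi^2+1/4}\,d\xi.$$
The integrand is nonnegative. For $x\in[2J,9J/4]$,
$$W(x)\ge1-\frac{\mathbb E|\mathrm{Poisson}(x)-2J|}J\ge\frac34-\frac3{2\sqrt J}\ge\frac12.$$
The corresponding values of $\xi$ form a set of length at least $c\sqrt J$, on which $\xi^2+1/4\le9J$. This proves (b).

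**Part (d).** The generating function of the coefficients is
$$\sum_kf_{y,k}\frac{\zeta^k}{\sqrt{k!}}=e^{-\zeta^2/2}\,\psi\big(-i(\zeta+y/2)\big)=e^{(y\zeta-\zeta^2)/4}\sum_j\frac{w_j}{j!}\Big(-\frac{\zeta(\zeta+y)}4\Big)^j.$$
It is divisible by $\zeta^J$, so the coefficients with $k<J$ vanish. On the circle $|\zeta|=\sqrt k$, with $k\ge1$, the last sum is at most
$$\sum_{j\le3J}\frac{(k/2)^j}{j!}\le64^Je^{k/8}$$
in absolute value. Cauchy's estimate gives
$$|f_{y,k}|\le\sqrt{k!}\,k^{-k/2}\,64^Je^{3k/8+\sqrt k/4}\le C\,64^Je^{-k/10}.\qquad∎$$
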